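# A sharp turn-rate limit for 3-D adaptive line-of-sight (ALOS) guidance with slow adaptation at constant speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coates and Fossen (2025) argued that the 3-D adaptive line-of-sight (ALOS) guidance law is uniformly locally exponentially stable (ULES) on curves whose path frame twists slowly enough, and left global stability on arbitrary curves open. We study their kinematic model with constant speed, constant crab angles and ideal autopilots. For paths with slope angle at most $p$, we find in closed form the critical turn rate under slow adaptation. Below it, an explicit bound on one adaptation gain gives ULES on every path. Above it, a single smooth spiral is unstable for all sufficiently small adaptation gains. For any fixed gains, the critical rate is asymptotic to $16/(p^3\sqrt{\Delta_h\Delta_v})$ as $p\to0$, where $\Delta_h,\Delta_v$ are the look-ahead distances. Hence no tuning is even locally stable on all curves. Among paths with bounded derivatives and slope bounded away from vertical, we also show that ULES holds for every tuning if and only if the slope has zero mean variation.

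## 1 Introduction

ALOS guidance compensates for wind, waves and currents by estimating the vehicle's crab angles. It was introduced for planar motion by Fossen (2023) and for straight lines in 3-D by Fossen and Aguiar (2024). On arbitrary 3-D curves, almost global results are available without integral action (Coates et al., 2023). A fixed-time variant of ALOS has been tested on curved paths, but its analysis uses the error dynamics of straight segments (Yang et al., 2026).

The closest earlier work is Coates and Fossen (2025), who recast the ALOS law in spherical amplitude–phase form. They state uniform semi-global exponential stability (USGES), for all positive parameters, on straight lines and on curves in a horizontal or vertical plane. For other curves, they treat the twist rate $\omega_x$ of the path frame as a small perturbation and conclude ULES. However, the permitted twist is not quantified, and global stability on arbitrary curves is left for future work.

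This paper determines how far the curved-path results can be taken. For the same kinematic model at constant speed, the contributions are:

1. an explicit ULES condition for all paths with given bounds on slope and turn rate;
2. unstable spirals showing that its turn-rate limit is sharp for slow adaptation, and asymptotically sharp at small slopes for any gains;
3. as a consequence, a negative answer to the question of stability on arbitrary curves for this law;
4. a characterization of the admissible paths that are ULES for every tuning, which includes all helices with vertical axis but excludes some curves in a vertical plane.

Section 2 gives the model, and Section 3 defines the critical turn rate. Section 4 proves the matching stability and instability theorems, Section 5 treats arbitrary tuning, and Section 6 concludes.

## 2 Kinematic preliminaries

Consider a path with arc length $s\ge0$, azimuth $\pi_h(s)$ and elevation (slope) $\pi_v(s)$. A prime denotes $d/ds$, and $\pi_h'$ is called the *turn rate*.

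**Definition 1 (Admissible paths).** A path is admissible if $\pi_h,\pi_v\in C^2$, $\sup|\pi_v|<\pi/2$, and $\pi_h',\pi_v',\pi_v''$ are bounded. For $0<p<\pi/2$ and $r\ge0$, let $\mathcal P(p,r)$ be the set of admissible paths with $|\pi_v|\le p$ and $|\pi_h'|\le r$.

Let $y,z$ be the cross- and vertical-track errors. The ALOS law is

$$
\begin{aligned}
\psi_d&=\pi_h-\hat\beta_c-\arctan\frac{y}{\Delta_h}, &
\dot{\hat\beta}_c&=\frac{k_h\Delta_h}{\sqrt{\Delta_h^2+y^2}}\operatorname{Proj}(\hat\beta_c,y),\\
\theta_d&=\pi_v+\hat\alpha_c+\arctan\frac{z}{\Delta_v}, &
\dot{\hat\alpha}_c&=\frac{k_v\Delta_v}{\sqrt{\Delta_v^2+z^2}}\operatorname{Proj}(\hat\alpha_c,z).
\end{aligned}\tag{1}
$$

A *tuning* is a choice of $\Delta_h,\Delta_v,k_h,k_v>0$. We write $\Delta=\sqrt{\Delta_h\Delta_v}$.

**Assumption 1.** Heading and pitch equal their commands, $\psi=\psi_d$ and $\theta=\theta_d$.

**Assumption 2.** The crab angles $\alpha_c,\beta_c$ are constant, and the projection is inactive when the estimates are near these values.

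**Assumption 3.** The speed $U>0$ is constant.

Define $b=\beta_c-\hat\beta_c$, $a=\alpha_c-\hat\alpha_c$ and $\tau=-\pi_h'\sin\pi_v$. The course error and the flight-path angle are

$$
\tilde\chi=b-\arctan(y/\Delta_h),\qquad \gamma=\pi_v-a+\arctan(z/\Delta_v).
$$

As in Coates and Fossen (2025, Section 5), $s$ evolves so that the along-track error stays zero. Then $\omega_x=\tau\dot s$, and

$$
\begin{aligned}
\dot y&=U\cos\gamma\sin\tilde\chi+\omega_xz,\\
\dot z&=U\sin(\pi_v-\gamma)+U\cos\gamma\sin\pi_v(\cos\tilde\chi-1)-\omega_xy,\\
\dot s&=U\,\frac{\cos\gamma\cos\pi_v\cos\tilde\chi+\sin\gamma\sin\pi_v}{1+\pi_v'z-\pi_h'y\cos\pi_v}.
\end{aligned}\tag{2}
$$

Near the origin, the error dynamics do not depend on $\alpha_c,\beta_c$. All examples below therefore apply even when both crab angles are zero.

### 2.1 Linearized error model

Let $e=[y,z]^\top$, $\eta=[b,a]^\top$ and $\xi=(e,\eta)$. ULES of $\xi=0$ is understood uniformly in the starting point on the path.

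On an admissible path, $\dot s=U+O(|\xi|)$, so $s$ can replace time near the origin. With $c=\cos\pi_v$, $\mu_h=k_h/U$ and $\mu_v=k_v/U$, the linearization of (1)–(2) is

$$
e'=Ae+B\eta,\qquad \eta'=-Ke,\tag{3}
$$

$$
A=\begin{bmatrix}-c/\Delta_h&\tau\\-\tau&-1/\Delta_v\end{bmatrix},\qquad
B=\begin{bmatrix}c&0\\0&1\end{bmatrix},\qquad
K=\begin{bmatrix}\mu_h&0\\0&\mu_v\end{bmatrix}.
$$

Near $\xi=0$, the Jacobian of the nonlinear system is bounded and Lipschitz in $\xi$, uniformly in $s$. Two standard facts therefore apply.

- The origin is ULES if and only if (3) is uniformly exponentially stable (Khalil, 2002, Theorem 4.15).
- If $\pi_v$ and $\pi_h'$ have a common period and (3) has a Floquet multiplier outside the closed unit disc, then the origin is unstable. This is Lyapunov's theorem on instability in the first approximation.

## 3 The critical turn rate

The map $\vartheta\mapsto\vartheta+\arcsin(\sin\vartheta\cos\vartheta)$ is a bijection of $(0,\pi/2)$. Indeed, it fixes both endpoints and has derivative $1+\cos2\vartheta/\sqrt{1-\frac14\sin^22\vartheta}>0$ between them.

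**Definition 2 (Critical turn rate).** For $0<p<\pi/2$, let $\vartheta\in(0,p)$ solve $p=\vartheta+\arcsin(\sin\vartheta\cos\vartheta)$. Define

$$
\Lambda(p)=\frac{2\cos^{3/2}\vartheta}{\sin^3\vartheta},\qquad
\Gamma(p)=\cos p\,\cot^2\vartheta,\qquad
r_*(p)=\frac{\Lambda(p)}{\sqrt{\Delta_h\Delta_v}}.\tag{4}
$$

**Remark 1.** As $p\to0$, we have $\vartheta\sim p/2$, $\Lambda\sim16/p^3$ and $\Gamma\sim4/p^2$. Some rounded values are:

| $p$ | 15° | 30° | 45° | 60° | 75° |
|---|---|---|---|---|---|
| $\vartheta$ | 7.53° | 15.28° | 23.53° | 32.88° | 45° |
| $\Lambda$ | 876 | 104 | 27.6 | 9.62 | 3.36 |
| $\Gamma$ | 55.2 | 11.6 | 3.73 | 1.20 | 0.259 |

We use the abbreviations

$$
S=\sin\vartheta,\quad C=\cos\vartheta,\quad W=\sqrt{1-S^2C^2},\quad
c_0=C^3,\quad c_1=\cos p,\quad m=\frac{S^2}{W+C^2}.
$$

The angle-sum formulas give $\sin p=S(W+C^2)$ and $c_1=C(W-S^2)$. Since $(W+1)(W-S^2)=C^2(W+C^2)$, it follows that

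$$
(1+m)c_1=c_0,\qquad m\sin p=S^3.\tag{5}
$$

Hence $f(\varphi)=c_0\tan\varphi-\sin\varphi$ satisfies

$$
f(p)=f(-\vartheta)=S^3,\qquad \frac{df}{d\varphi}(-\vartheta)=0.\tag{6}
$$

Also, $W^2-(S^2+C^3)^2=C^2(1-C)^3(1+C)>0$. Together with (5), this gives

$$
C^4<c_1<c_0<C.\tag{7}
$$

The stability proof rests on the following inequalities.

**Proposition 1.** Let $P=mS^2/2$, $g=C^2(1+m)$ and $\sigma=g+P$. Define

$$
Q_c(x,b)=c_0xb+c(\sigma x-Pb)(x-b),\qquad \ell(x,b)=(\sigma-1)x-Pb.
$$

For every $c\in[c_1,1]$, the form $Q_c$ is positive definite, and

$$
Q_c\ge\Gamma Px^2,\qquad Q_c\ge\tfrac14\Lambda^2(1-c^2)\ell^2.\tag{8}
$$

**Proof.** Four times the determinant of $Q_c$ equals

$$
D(c)=4Pc_0c-(gc-c_0)^2.
$$

By (5), $gc_1=C^2c_0$. The definition of $m$ gives $(1+m)S^2=m(1+W)$, and hence $1-W=C^2m/(1+m)$. Therefore

$$
\frac{D(c_1)}{c_1}=c_0S^2\big(2m-(1+m)S^2\big)=c_0S^2m(1-W)=4P^2\Gamma.
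$$

For $c\in[c_1,1]$, (7) yields

$$
\frac{D(c)}{c}-\frac{D(c_1)}{c_1}=(c-c_1)\frac{c_0^2}{c_1^2}\Big(\frac{c_1}{c}-C^4\Big)\ge0.
$$

The coefficient of $b^2$ in $Q_c$ is $cP>0$, so $Q_c$ is positive definite. Minimizing over $b$ gives $Q_c\ge D(c)x^2/(4cP)\ge\Gamma Px^2$.

For the second inequality, Cauchy–Schwarz in the inner product defined by $Q_c$ gives

$$
\ell^2\le\frac{H(c)}{D(c)}Q_c,\qquad H(c)=4P\big[(1-g)(c-c_0)+Pc_0\big].
$$

Put $R=\Lambda^2/4=c_0/S^6$. It suffices to show that the cubic $F(c)=D(c)-R(1-c^2)H(c)$ is nonnegative on $[c_1,1]$. Define

$$
q(c)=(gc-c_0)(c-c_0)-2Pc_0c,\qquad E(c)=c_0c^2-R(1-c^2)(c-c_0)^2.
$$

Expansion gives $c_0c^2H-(c-c_0)^2D=q^2$, and thus

$$
(c-c_0)^2F=HE-q^2.\tag{9}
$$

Substitution shows that $q(c_1)=q(C)=0$. Moreover,

$$
E(\cos\varphi)=c_0\cos^2\varphi\,\big(1-f(\varphi)^2/S^6\big).
$$

By (6), $E$ vanishes at $c_1$ and vanishes to second order at $C$. By (7) and (9), so does $F$. Comparing leading coefficients, we obtain

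$$
F(c)=4PR(1-g)(c-c_1)(c-C)^2.
$$

Finally, $1-g=Wm>0$, so $F\ge0$ on $[c_1,1]$. ∎

## 4 ALOS guidance with bounded slope and turn rate

We first replace the requirement of small twist by an explicit condition.

**Theorem 1 (ULES below the critical turn rate).** Under Assumptions 1–3, suppose that

$$
\frac{r^2\Delta_h\Delta_v}{\Lambda(p)^2}+\frac{k_h\Delta_h^2}{U\,\Gamma(p)}<1.\tag{10}
$$

Then, for every $k_v>0$, the origin of (1)–(2) is ULES on every path in $\mathcal P(p,r)$.

**Proof.** Consider the constant quadratic form

$$
V=\frac\sigma2y^2-P\Delta_hyb+\frac{c_0}{2\mu_h}b^2+\frac12z^2+\frac{1}{2\mu_v}a^2.
$$

With $x=y/\Delta_h$, differentiation along (3) gives

$$
\begin{aligned}
\frac{V'}{\Delta_h}&=-Q_c+\mu_h\Delta_h^2Px^2+\tau z\ell-\frac{z^2}{\Delta^2}\\
&=-Q_c+\mu_h\Delta_h^2Px^2+\frac{\Delta^2\tau^2}{4}\ell^2-\Big(\frac z\Delta-\frac{\Delta\tau\ell}{2}\Big)^2.
\end{aligned}
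$$

Since $c\in[c_1,1]$ and $\tau^2\le r^2(1-c^2)$, Proposition 1 yields

$$
\frac{V'}{\Delta_h}\le-\Big(1-\frac{r^2\Delta^2}{\Lambda^2}-\frac{\mu_h\Delta_h^2}{\Gamma}\Big)Q_c-\Big(\frac z\Delta-\frac{\Delta\tau\ell}{2}\Big)^2.
$$

The permitted pairs $(c,\tau)$ form a compact set. By (10), $V'$ is therefore uniformly negative definite in $(y,z,b)$. Furthermore,

$$
(za)'=a^2-a(z/\Delta_v+\tau y)-\mu_vz^2.
$$

For small $\varepsilon>0$, Young's inequality shows that $\tilde V=V-\varepsilon za$ has a uniformly negative definite derivative in all four variables.

This holds in particular for $(c,\tau)=(1,0)$, where (3) consists of two damped oscillators and is Hurwitz. The Lyapunov equation for that system shows that $\tilde V$ is positive definite. Thus (3) is uniformly exponentially stable on every path in $\mathcal P(p,r)$. ∎

**Remark 2.** Condition (10) does not restrict how fast the slope changes, although the region of attraction may depend on this. As an example, take $U=2$ m/s, $\Delta_h=\Delta_v=20$ m and $k_h=0.002$, the ALOS values in Yang et al. (2026). Then (10) covers all admissible paths with slopes up to 60° and turn rates up to 0.39 rad/m.

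We next show that $r_*$ cannot be increased. The example turns at a constant rate while alternately climbing at angle $p$ and descending at angle $\vartheta$. On each helical piece, the static gain from $\eta$ to $e$ has positive determinant, but the average of the two gains has negative determinant. In one direction, the estimator then adapts with the wrong sign.

The use of averaged gains for slow adaptation follows Riedle and Kokotović (1985), and the determinant obstruction is familiar from integral control (Morari, 1985).

**Theorem 2 (Instability above the critical turn rate).** Under Assumptions 1–3, fix $\Delta_h,\Delta_v>0$, $\rho>1$ and $p_0\in(0,\pi/2)$. There is $\mu_0>0$ with the following property. For every $p\in(0,p_0]$, there is a smooth path with $\pi_h'\equiv\rho r_*(p)$ and periodic slope $\pi_v\in[-\vartheta,p]$ on which the origin of (1)–(2) is unstable for all gains satisfying

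$$
0<k_h,k_v\le\mu_0U/p.
$$

**Proof.** Fix a unit of length and let $r=\rho r_*(p)$. All constants implied by $O(\cdot)$ depend only on $\Delta_h,\Delta_v,\rho,p_0$.

*Step 1: The averaged gain.* Let $p_1=p$, $p_2=-\vartheta$, and

$$
\nu_2=\frac{S-S^3/2}{S+\sin p},\qquad \nu_1=1-\nu_2.
$$

Since $S\le\sin p\le2S$, both weights are at least $1/6$. For now, let $\pi_v$ be the $L$-periodic step function equal to $p_i$ on consecutive intervals $I_i$ of length $\nu_iL$, with $I_1$ starting at $0$. Let $A_i,B_i$ be the corresponding matrices in (3), and put

$$
G_i=-B_i^{-1}A_i=\begin{bmatrix}1/\Delta_h&r\tan p_i\\-r\sin p_i&1/\Delta_v\end{bmatrix},\qquad
M_i=G_i^{-1},\qquad M=\nu_1M_1+\nu_2M_2.
$$

Then $\det G_i>0$ and $M=M_1\bar GM_2$, where $\bar G=\nu_2G_1+\nu_1G_2$. The choice of weights and (6) give

$$
\nu_2\sin p_1+\nu_1\sin p_2=-\frac{S^3}{2},\qquad
\nu_2\tan p_1+\nu_1\tan p_2=\frac{S^3}{2c_0}.
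$$

Since $r=2\rho\sqrt{c_0}/(\Delta S^3)$,

$$
\bar G=\begin{bmatrix}1/\Delta_h&\rho/(\Delta\sqrt{c_0})\\ \rho\sqrt{c_0}/\Delta&1/\Delta_v\end{bmatrix},\qquad
\det\bar G=\frac{1-\rho^2}{\Delta^2}<0.\tag{11}
$$

Thus $\det M<0$. The off-diagonal entries of $G_i$ have opposite signs, and their magnitudes lie between two positive multiples of $p^{-2}$. Consequently,

$$
M_i=O(p^2),\qquad A_i^{-1}=O(p^2),\qquad M^{-1}=G_2\bar G^{-1}G_1=O(p^{-4}).\tag{12}
$$

*Step 2: An estimate for periodic solutions.* Take $\mu_0=L^{-2}$ and $\mu=\mu_0/p$, where $L$ will be large and independent of $p$. Allow any $\mu_h,\mu_v\in[0,\mu]$. Let $(e,\eta)$ be an $L$-periodic solution of (3), and set $\eta_*=\frac12(\eta(0)+\eta(\nu_1L))$. Then

$$
\|\eta-\eta_*\|_\infty\le\mu L\|e\|_\infty.\tag{13}
$$

On $I_i$, the variable $v=e-M_i\eta$ satisfies $v'=A_iv+M_iKe$. At each switch it jumps by $O(p^2)\|\eta\|_\infty$. Also, $A_i+A_i^\top\le-2dI$, where $d=\min\{\cos p_0/\Delta_h,1/\Delta_v\}$.

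Take $L\ge1$ with $\exp(-dL/6)\le1/2$, so that the homogeneous flow contracts by at least one half on each interval. Variation of constants and periodicity give

$$
\|v\|_\infty=O(p^2)\big(\|\eta\|_\infty+\mu\|e\|_\infty\big).
$$

With (13), this yields $\|e\|_\infty=O(p^2)(|\eta_*|+\mu L\|e\|_\infty)$. Since $p^2\mu L=p/L$, for large $L$ we get

$$
\|e\|_\infty=O(p^2)|\eta_*|.\tag{14}
$$

Let $s_i$ be the midpoint of $I_i$. On both intervals, $\eta_*$ is the mean of the two endpoint values of $\eta$. Integration by parts therefore gives

$$
\int_{I_i}\eta=\nu_iL\eta_*+K\int_{I_i}(s-s_i)e.
$$

Using $e=M_i\eta+A_i^{-1}e'$, (12), (13) and another integration by parts,

$$
\begin{aligned}
\int_{I_i}(s-s_i)e&=M_i\int_{I_i}(s-s_i)(\eta-\eta_*)+A_i^{-1}\int_{I_i}(s-s_i)e'\\
&=O(p^2)(\mu L^3+L)\|e\|_\infty.
\end{aligned}
$$

Integrating $e=M_i\eta+A_i^{-1}e'$ over both intervals now gives

$$
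\int_0^Le=LM\eta_*+O\big(p^4\mu^2L^3+p^4\mu L+p^2\big)\|e\|_\infty.
$$

By (12) and (14), multiplication by $(LM)^{-1}$ turns the remainder into

$$
O(p^2\mu^2L^2+p^2\mu+1/L)|\eta_*|=O(1/L)|\eta_*|.
$$

We can therefore fix $L$, independently of $p$, so that

$$
\Big|(LM)^{-1}\int_0^Le-\eta_*\Big|\le\frac12|\eta_*|.\tag{15}
$$

*Step 3: A determinant of fixed sign.* For an arbitrary solution, write $e(s)=Z(s)\xi(0)$ with $Z(s)\in\mathbb R^{2\times4}$. The monodromy matrix $\Phi$ of (3) satisfies

$$
\det(I-\Phi)=\mu_h\mu_v\Psi(K),\qquad
\Psi(K)=\det\begin{bmatrix}Z(0)-Z(L)\\ \int_0^LZ\end{bmatrix}.\tag{16}
$$

If $\Psi(K)=0$, some nonzero solution has $e(L)=e(0)$ and $\int_0^Le=0$, and is thus periodic. Then (15) gives $\eta_*=0$, and (13)–(14) force the solution to vanish. Hence $\Psi$ has no zero for $(\mu_h,\mu_v)\in[0,\mu]^2$.

To find its sign, take $K=0$. Let $X'=AX$ with $X(0)=I$, so that $\|X(L)\|<1$. Let $Y$ be the $L$-periodic solution of $Y'=AY+B$. Then $Z=[X,\;Y-XY(0)]$, and a column operation gives

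$$
\Psi(0)=\det(I-X(L))\,\det\int_0^LY.
$$

The first factor is positive. Applying (15) to the solutions $(Y\eta,\eta)$ with constant $\eta$ gives $\|(LM)^{-1}\int_0^LY-I\|\le1/2$. The second factor therefore has the sign of $\det M$. By continuity, $\Psi<0$ on all of $[0,\mu]^2$.

*Step 4: Smoothing.* Approximate the step function $\pi_v$ in $L^1(0,L)$ by smooth periodic functions with values in $[-\vartheta,p]$. The coefficients of (3) do not involve $\pi_v'$. By Grönwall's inequality, the corresponding functions $\Psi$ converge uniformly on $[0,\mu]^2$. One smooth slope profile thus has $\Psi<0$ on the whole square.

For positive gains, (16) gives $\det(I-\Phi)<0$. The characteristic polynomial of $\Phi$ then has a real root greater than one, so the origin is unstable. ∎

**Corollary 1 (Sharpness).** Under Assumptions 1–3 and for a given tuning, let $r_c(p)$ be the supremum of those $r$ for which the origin is ULES on every path in $\mathcal P(p,r)$.

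1. For fixed $p,U,\Delta_h,\Delta_v$, we have $r_c(p)\to r_*(p)$ as $(k_h,k_v)\to(0,0)$.
2. For every fixed tuning and speed,
$$
\lim_{p\to0}p^3r_c(p)=\frac{16}{\sqrt{\Delta_h\Delta_v}}.
$$
3. For every tuning and speed, there are smooth admissible paths of arbitrarily small slope on which the origin is unstable.

**Proof.** In both limits, $k_h\Delta_h^2/(U\Gamma(p))\to0$, so Theorem 1 gives $\liminf r_c/r_*\ge1$. In both limits, the gain condition of Theorem 2 eventually holds for each fixed $\rho>1$. This gives $\limsup r_c/r_*\le1$ and the third statement. The constant 16 follows from Remark 1. ∎

**Remark 3.** For $p=75^\circ$, the spiral climbs at 75° for about 68% of each period and descends at 45° for the rest. With a long enough period and slow adaptation, any turn rate above $2^{7/4}/\Delta$ makes it unstable. At moderate slopes the unstable spirals are very tight, and Theorem 1 shows that this is unavoidable under slow adaptation.

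## 5 Extension to arbitrary tuning

We now fix the path and ask when stability holds without any restriction on the parameters.

**Definition 3 (Mean variation).** The mean variation of the slope is

$$
\operatorname{mv}(\pi_v)=\limsup_{L\to\infty}\ \sup_{s_0\ge0}\frac1L\int_{s_0}^{s_0+L}|\pi_v'|\,ds.
$$

The necessity part of the next theorem is related to the results of Borg (1946) and Kotani (1984), in which the absence of exponential growth at all positive energies forces a potential to be constant. Here the system is damped, has four states and need not be periodic or stationary, so we give a direct proof. Estimating growth by subharmonicity in a complex parameter is an idea of Herman (1983).

**Theorem 3 (Paths that are ULES for every tuning).** Under Assumptions 1–3, consider an admissible path. The origin of (1)–(2) is ULES for every tuning if and only if $\operatorname{mv}(\pi_v)=0$. If $\pi_v$ and $\pi_h'$ have a common period and $\pi_v$ is not constant, then the origin is unstable for some tuning.

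**Proof.** *Sufficiency.* Along (3), the function $V_0=y^2+z^2+cb^2/\mu_h+a^2/\mu_v$ satisfies

$$
V_0'=-\frac{2c}{\Delta_h}y^2-\frac{2}{\Delta_v}z^2+\frac{c'}{\mu_h}b^2.
$$

Also, $(yb+za)'=cb^2+a^2+O(|e||\xi|)$. For small $\varepsilon>0$, the function $V=V_0-\varepsilon(yb+za)$ is therefore uniformly comparable to $|\xi|^2$, and

$$
V'\le(-d_1+d_2|\pi_v'|)V
$$

for some $d_1,d_2>0$. If $\operatorname{mv}(\pi_v)=0$, then $d_2\int_{s_0}^s|\pi_v'|\le d_1(s-s_0)/2+d_3$, with $d_3$ independent of $s_0$ and $s$. Integration proves uniform exponential stability.

*Necessity.* Suppose that $\operatorname{mv}(\pi_v)>0$. Choose intervals $J_j$ with lengths $L_j\to\infty$ on which the mean of $|\pi_v'|$ is bounded away from zero. Below, integrals without limits are over $J_j$, and implied constants depend only on the path.

*Step 1: Variation of the horizontal speed.* Let $h=\sqrt{\cos\pi_v}$ and $h_0=\inf h>0$. Then $h'$ and $h''$ are bounded, and $|h'|\ge|\pi_v\pi_v'|/\pi$. Integration by parts gives

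$$
\int(\pi_v')^4=O(1)-3\int\pi_v(\pi_v')^2\pi_v''=O\Big(1+\int|h'|\Big).
$$

Two applications of Jensen's inequality give a constant $\delta>0$ such that, for large $j$,

$$
\int(h')^2\ge\delta L_j.\tag{17}
$$

*Step 2: A complex gain.* In a fixed unit of length, choose $\Delta_h=1/\varepsilon$, $\Delta_v=\varepsilon$, $\mu_v=1$ and $\mu_h=\lambda^2$. With $w=hb/\lambda$, system (3) becomes

$$
\begin{aligned}
y'&=\lambda hw-\varepsilon h^2y+\tau z, & w'&=-\lambda hy+(h'/h)w,\\
z'&=a-z/\varepsilon-\tau y, & a'&=-z.
\end{aligned}
$$

Its transition matrix $\Phi_j(\lambda)$ over $J_j$ is entire in $\lambda\in\mathbb C$. The Hermitian part of the coefficient matrix is at most $(h|\operatorname{Im}\lambda|+O(1))I$. Hence

$$
v_j(\lambda)=\log\|\Phi_j(\lambda)\|-\operatorname{Im}\lambda\int h
$$

is continuous and subharmonic, and is bounded above by $O(L_j)$ in the closed upper half-plane. The Poisson inequality gives

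$$
v_j(\mathrm i)\le\frac1\pi\int_{-\infty}^{\infty}\frac{\log\|\Phi_j(\lambda)\|}{1+\lambda^2}\,d\lambda.\tag{18}
$$

*Step 3: Excess growth at $\lambda=\mathrm i$.* This value corresponds to the real system (3) with $\mu_h=-1$. The ratios $u=y/b$, $\zeta=z/b$ and $\alpha=a/b$ satisfy $b'=ub$ and

$$
u'=h^2-u^2-\varepsilon h^2u+\tau\zeta,\qquad
\zeta'=\alpha-(\varepsilon^{-1}+u)\zeta-\tau u,\qquad
\alpha'=-\zeta-u\alpha.
$$

For small $\varepsilon$, the vector field points strictly inward on each face of the box

$$
h_0/2\le u\le2,\qquad |\zeta|\le(1+2\sup|\tau|)\varepsilon,\qquad |\alpha|\le1.
$$

Start in this box with $b=1$ at the left end of $J_j$. Then $u'=h^2-u^2+O(\varepsilon)$ throughout $J_j$. The norm of $(y,w,z,a)$ is comparable to $b$, so $\log\|\Phi_j(\mathrm i)\|\ge\int u-O(1)$. Integrating

$$
(\log u)'=\frac{(u-h)^2}{u}-2(u-h)+O(\varepsilon)
$$

therefore yields

$$
v_j(\mathrm i)\ge\frac14\int(u-h)^2-O(1+\varepsilon L_j).\tag{19}
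$$

On the other hand, integration by parts gives

$$
\int(h')^2=O(1)-\int h''(h-u)+\int h'u'=O\Big(1+\varepsilon L_j+\int|u-h|\Big).
$$

By (17) and Cauchy–Schwarz, $\int(u-h)^2\ge\delta_1L_j$ for small $\varepsilon$ and large $j$, where $\delta_1>0$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that (19) gives $v_j(\mathrm i)\ge\delta_1L_j/8$ for large $j$.

*Step 4: Return to positive gains.* Divide (18) by $L_j$. The upper bound in Step 2 permits the reverse Fatou lemma, which gives

$$
\frac1\pi\int_{-\infty}^{\infty}\Big(\limsup_{j\to\infty}\frac{\log\|\Phi_j(\lambda)\|}{L_j}\Big)\frac{d\lambda}{1+\lambda^2}\ge\frac{\delta_1}{8}.
$$

The upper limit is thus positive on a set of real $\lambda\ne0$ of positive measure. For the corresponding gains $k_h=U\lambda^2$, system (3) is not uniformly exponentially stable, so the origin is not ULES.

In the periodic case, exponential growth of the transition matrices requires a Floquet multiplier outside the closed unit disc. The origin is then unstable. ∎

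**Remark 4.** Every admissible curve of constant slope is ULES for every tuning, however large its twist. In contrast, every periodically undulating admissible curve in a vertical plane is unstable for some tuning, although $\omega_x=0$. The vertical-plane USGES statement in Coates and Fossen (2025, Section 5) therefore needs a restriction on the parameters. The cause is that the horizontal speed $U\cos\pi_v$ varies along such a curve and can excite the cross-track loop parametrically. Theorem 1 with $r=0$ gives ULES on these curves when $k_h\Delta_h^2<U\Gamma(p)$.

## 6 Conclusions

For the kinematic 3-D ALOS model with constant speed and crab angles, $r_*(p)$ is the exact turn-rate threshold for ULES in the limit of slow adaptation. It is also asymptotically exact at small slopes for every fixed tuning. No tuning is locally stable on all curves, and the admissible paths that are ULES for every tuning are exactly those whose slope has zero mean variation. A global result on arbitrary curves must therefore use a path-dependent tuning or a different guidance law.

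The stability guarantees obtained here are local. The boundary case $r=r_*$, the exact threshold when both gains and slope are fixed, and time-varying speed are not settled here.
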